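# Tight Generalization Bounds for Quantization-Aware Training with the Straight-Through Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantization-aware training updates real-valued latent weights with gradients computed at rounded weights. The convergence of this straight-through estimator (STE) has been widely studied, but it has not been known whether it generalizes as SGD does, even for smooth convex losses. We settle this question. For convex, $L$-smooth, $G$-Lipschitz losses, $n$ samples, and grid cells of diameter $\rho$, the worst-case generalization error after $T$ steps of size $\eta$ is
$$\Theta\big(G^2\eta T/n+\min\{Lr^2,Gr\}\big),\qquad r=\rho\sqrt{\eta LT}.$$
The lower bound holds in polynomial dimension, for nearest rounding and for unbiased stochastic rounding, as soon as the data are used for two passes. Consequently, the excess risk of optimally tuned multi-pass STE is linear in $\rho$, although its training error can be made quadratic in $\rho$. We also show that subtractive dithering restores the optimal quadratic rate.

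## 1 Introduction

The cost of storing and running large models has made low-precision weights a standard part of deep learning. Such weights are usually trained with the straight-through estimator (STE) (Bengio et al., 2013; Courbariaux et al., 2015). The learner keeps real-valued latent weights, rounds them to a grid, and applies the gradient at the rounded point to the latent weights.

Without rounding, this method is stochastic gradient descent (SGD), whose generalization on smooth convex losses is explained by algorithmic stability (Bousquet and Elisseeff, 2002; Hardt et al., 2016). A gradient step is nonexpansive, so runs on neighboring data sets stay close. Rounding breaks this argument, because two nearly equal latent vectors can be rounded to opposite corners of a cell.

Rounding has been described as a regularizer (Courbariaux et al., 2015). It has also been observed to make weights oscillate and to reduce accuracy (Nagel et al., 2022). To our knowledge, its worst-case effect on generalization has remained open, even for smooth convex losses.

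### 1.1 Contributions

We determine this effect up to absolute constants. Below, $\rho$ is the diameter of a grid cell and $D$ bounds the norm of the comparator.

1. *Generalization of STE*: For every rounding rule, the generalization error is $\mathcal O(\eta T(G^2/n+L^2\rho^2))$. The dependence on $\rho$ is quadratic, although the distance between runs on neighboring data sets can be linear in $\rho$.

2. *Matching lower bounds*: We construct losses on which STE, started at the origin, attains our upper bound. The constructions cover nearest and stochastic rounding, every batch size, and both the last and the averaged iterate. In particular, unbiased rounding does not prevent overfitting.

3. *Excess generalization*: The best worst-case excess risk of multi-pass STE is $\Theta(GD/\sqrt n+LD\rho)$. The optimal rate for a learner with outputs on the grid is $\Theta(GD/\sqrt n+L\rho^2)$.

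4. *A remedy*: STE attains the optimal rate if it rounds to a randomly shifted grid during training.

## 2 Prior Art

Our results connect the theory of quantized training with the generalization theory of gradient methods.

**Training with quantized weights.** Li et al. (2017) prove that STE converges on convex problems up to a floor that depends on the grid. Dockhorn et al. (2021) analyze it through dual averaging, and Yin et al. (2019) study it for quantized activations. These results concern optimization. The closest work to ours is Ying (2026), who proves stability and generalization bounds for STE in a two-layer network with quantized activations, where the weights follow a rank-one trajectory. We study quantized weights and general smooth convex losses, where stability fails. Subtractive dither is classical (Schuchman, 1964) and has been used in neural compression (Agustsson and Theis, 2020). Défossez et al. (2022) replace rounding by additive noise during training.

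**Stability and generalization of gradient methods.** Hardt et al. (2016) prove the bound $\mathcal O(G^2\eta T/n)$ for SGD. Sun, Li and Wang (2021) analyze decentralized SGD by writing it as the SGD operator iteration plus an error term. We use the same decomposition. Summing the norms of the errors, as they do, would give an additional term of order $GL\rho\eta T$ here. To obtain the sharp term, we track squared distances, as Bassily et al. (2020) do for nonsmooth losses. We also use the fact that stable algorithms generalize in gradients (Lei, 2023).

For *nonsmooth* losses, overfitting is known for gradient descent (Amir et al., 2021; Livni, 2024; Schliserman et al., 2025) and for multi-pass SGD (Vansover-Hager et al., 2025). From this literature and from Feldman (2016) we borrow two devices: nearly orthogonal directions indexed by data sets, and the encoding of the sample in the iterate. Our losses are smooth, so the instability must come from the rounding alone.

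## 3 Setup

We first define the errors of interest and then describe the algorithm.

### 3.1 Generalization and Excess Generalization

Let $S=(z_1,\dots,z_n)$ be drawn i.i.d. from a distribution $\mathcal D$. For a loss $f(\mathbf w;z)$ with $\mathbf w\in\mathbb R^d$, let
$$R(\mathbf w)=\mathbb E_{z\sim\mathcal D}f(\mathbf w;z),\qquad R_S(\mathbf w)=\frac1n\sum_{i=1}^nf(\mathbf w;z_i),\qquad \Gamma=R-R_S .$$
The *generalization error* and the *excess generalization error* (excess risk) of an output $\mathbf w_{\rm out}$ are
$$\epsilon_{\rm gen}=\mathbb E\,\Gamma(\mathbf w_{\rm out}),\qquad \epsilon_{\rm ex}=\mathbb E\,R(\mathbf w_{\rm out})-R(\mathbf w^*),$$
where $\mathbf w^*$ minimizes $R$ over the ball $\|\mathbf w\|\le D$. Since $\mathbf w^*$ does not depend on $S$,
$$\epsilon_{\rm ex}=\epsilon_{\rm gen}+\mathbb E[R_S(\mathbf w_{\rm out})-R_S(\mathbf w^*)].\tag{1}$$

### 3.2 Problem Formulation

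**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for the all-ones vector, $[n]=\{1,\dots,n\}$, and $(x)_+=\max\{x,0\}$. The letters $c$ and $C$, with or without subscripts, denote positive absolute constants.

The grid is $\Delta\mathbb Z^d$, and $\rho=\Delta\sqrt d$. A *rounding rule* is a possibly random map $Q$ with $\|Q(\mathbf w)-\mathbf w\|_\infty\le\Delta$. Hence $\|Q(\mathbf w)-\mathbf w\|\le\rho$.

**Definition 1.**

- *Nearest rounding* $Q_{\rm near}$ returns a closest grid point, with any rule for ties.
- *Stochastic rounding* sends each coordinate independently to one of the two adjacent grid values, so that $\mathbb E\,Q(\mathbf w)=\mathbf w$. It leaves grid values unchanged.
- *Dithered rounding* returns $Q_{\rm near}(\mathbf w+\boldsymbol\xi)-\boldsymbol\xi$, where $\boldsymbol\xi$ is uniform on $[-\Delta/2,\Delta/2]^d$.

Each call uses fresh randomness.

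A *schedule* is a fixed sequence of nonempty batches $\mathcal B_0,\dots,\mathcal B_{T-1}\subseteq[n]$. Random schedules that are independent of the data are covered by conditioning. We write $f_t=|\mathcal B_t|^{-1}\sum_{i\in\mathcal B_t}f(\cdot;z_i)$.

> **Algorithm 1: SGD with the Straight-Through Estimator (STE)**
>
> **Require:** step size $\eta$, rounding rule $Q$, initialization $\mathbf w^0=\mathbf 0$
>
> **for** $t=0,\dots,T-1$: set $\mathbf q^t=Q(\mathbf w^t)$ and $\mathbf w^{t+1}=\mathbf w^t-\eta\nabla f_t(\mathbf q^t)$

The *latent output* is either $\mathbf w^T$ or $\bar{\mathbf w}=\frac1T\sum_{t=1}^T\mathbf w^t$, with the choice made in advance. Unless stated otherwise, $\mathbf w_{\rm out}$ is any point within $\ell_\infty$ distance $\Delta$ of the latent output. This includes the latent output itself and all its roundings.

A schedule is *multi-pass* if its first $\lceil T/2\rceil$ batches cover $[n]$. Examples are full-batch training, and cyclic or reshuffled training for at least two epochs.

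The following assumptions are in force throughout.

**Assumption 1.** Each $f(\cdot;z)$ is convex and differentiable, and $\|\nabla f(\mathbf w;z)\|\le G$ on $\mathbb R^d$.

**Assumption 2.** Each $\nabla f(\cdot;z)$ is $L$-Lipschitz on $\mathbb R^d$.

An *instance* is a pair $(f,\mathcal D)$ that satisfies both. We abbreviate
$$\tau=\eta LT,\qquad r=\rho\sqrt\tau .$$

## 4 Generalization of STE

We give an upper bound for all rounding rules and then examine the three rules of Definition 1. All proofs are in the supplementary material.

### 4.1 General Rounding

**Theorem 1.** *If $\eta\le1/L$ and $\tau\ge1$, then for every rounding rule and schedule,*
$$|\epsilon_{\rm gen}|\le\frac{8G^2\eta T}{n}+8\min\{Lr^2,\,Gr\}.$$

The first term is the SGD bound of Hardt et al. (2016), up to a constant. Since $Lr^2=L^2\rho^2\eta T$, STE retains that guarantee whenever $\rho\le G/(L\sqrt n)$.

The proof shows that STE stays within distance $r$ of SGD. At the SGD output, both $\Gamma$ and $\nabla\Gamma$ are small, so a displacement of length $r$ matters only to second order.

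### 4.2 Nearest and Stochastic Rounding

Our main result shows that Theorem 1 is sharp for both standard rounding rules.

**Theorem 2.** *There are absolute constants $c,C$ such that the following holds. Let $L\rho\le G$, $\eta\le1/L$, $\tau\ge C$ and $d\ge(nT)^C$. Let $Q$ be nearest rounding, or let $Q$ be stochastic rounding and $T\ge C\ln\ln d$. Then there is an instance on which, for every multi-pass schedule,*
$$\epsilon_{\rm gen}\ge c\min\{Lr^2,Gr\}\qquad\text{and}\qquad \mathbb E\,R(\mathbf w_{\rm out})-R(\mathbf 0)\ge c\min\{Lr^2,Gr\}.$$
*Moreover, the supremum of $\epsilon_{\rm gen}$ over instances is $\Theta\big(G^2\eta T/n+\min\{Lr^2,Gr\}\big)$.*

The additional term does not decrease with $n$, and the trained model is worse than its initialization by the same amount. At the smallest permitted dimension, the extra condition for stochastic rounding only asks that $T$ be at least of order $\ln\ln n$.

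The construction has three stages. First, a few coordinates record the sample and give a tiny push in a direction that depends on the whole sample. Second, rounding amplifies this push into a persistent pattern of rounding errors with norm of order $\rho$. Under nearest rounding, the weights oscillate across cell boundaries. Under stochastic rounding, a latent value $p\Delta$ produces noise of size about $\sqrt p\,\Delta$, and the loss feeds this noise back into $p$. Third, the pattern moves the model a distance of order $r$ in a direction that only unseen examples penalize.

### 4.3 Dithered Rounding

**Proposition 1.** *Let $Q$ be dithered rounding and $\eta\le1/L$. The latent output satisfies $|\epsilon_{\rm gen}|\le2G^2\eta T/n$. Its stochastic rounding satisfies $|\epsilon_{\rm gen}|\le2G^2\eta T/n+L\rho^2/2$.*

Stochastic rounding has the same law as $Q_{\rm near}(\mathbf w+\boldsymbol\xi)$. Thus the only difference between the random rules in Theorem 2 and Proposition 1 is whether $\boldsymbol\xi$ is subtracted afterwards. Both rules are unbiased, but only the dithered rule has an error whose law is independent of the weights.

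## 5 Excess Generalization

We now combine these results with the optimization error. In Theorems 3 and 4 we assume
$$\rho\le D,\qquad G/\sqrt n\le LD\le G.\tag{2}$$

### 5.1 Optimization Error of STE

The next lemma is the usual estimate for gradients evaluated at shifted points (Devolder et al., 2014).

**Lemma 1.** *Let $\Phi$ be convex and $L$-smooth, and let $\eta\le1/(4L)$. Suppose that, given $\mathbf q^t$ and the earlier steps, $\nabla f_t(\mathbf q^t)$ has mean $\nabla\Phi(\mathbf q^t)$ and variance at most $\sigma^2$. Then*
$$\mathbb E\,\Phi(\bar{\mathbf w})-\Phi(\mathbf w^*)\le\frac{D^2}{2\eta T}+\eta\sigma^2+L\rho^2 .$$
*A final stochastic rounding of $\bar{\mathbf w}$ adds at most $L\rho^2/2$.*

Taking $\Phi=R_S$ shows that full-batch STE reaches training error $\mathcal O(L\rho^2)$. Taking $\Phi=R$ and $\eta=\min\{1/(4L),D/(G\sqrt n)\}$ shows that, under (2), a single pass with batch size one has excess risk $\mathcal O(GD/\sqrt n+L\rho^2)$.

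### 5.2 Nearest and Stochastic Rounding

**Theorem 3.** *Assume (2).*

*(a) For every rounding rule, full-batch STE with suitable $\eta$ and $T$, followed by a stochastic rounding of $\bar{\mathbf w}$, satisfies*
$$\epsilon_{\rm ex}=\mathcal O\big(GD/\sqrt n+LD\rho\big).$$

*(b) Let $Q$ be nearest rounding, or let $Q$ be stochastic rounding and $\ln\ln(n+2)\le D/\rho$. For every $\eta\le1/L$, every $T\ge1$ and every multi-pass schedule, there are a dimension and an instance with*
$$\epsilon_{\rm ex}\ge c\big(GD/\sqrt n+LD\rho\big).$$

Thus no choice of step size, batch size or stopping time in this range gives multi-pass STE the single-pass guarantee.

### 5.3 Dithered Rounding

**Theorem 4.** *Assume (2). Full-batch STE with dithered rounding and suitable $\eta$ and $T$, followed by a stochastic rounding of $\bar{\mathbf w}$, satisfies*
$$\epsilon_{\rm ex}=\mathcal O\big(GD/\sqrt n+L\rho^2\big).$$
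*Every learner with outputs in $\Delta\mathbb Z^d$ has $\epsilon_{\rm ex}\ge c(GD/\sqrt n+L\rho^2)$ on some instance.*

Suppose the target excess risk is $\epsilon LD^2$ and the statistical term is below this target. Then Theorem 3 requires $\rho/D$ of order $\epsilon$, while Theorem 4 allows order $\sqrt\epsilon$. Measured by $\log_2(D/\rho)$, the standard rounding rules need twice as many bits of precision.

## 6 Conclusion

We have determined the worst-case generalization error and the optimally tuned excess risk of multi-pass STE on smooth convex losses. Nearest and stochastic rounding can both cause overfitting that accumulates during training, and subtractive dithering prevents it. Our lower bounds are worst-case statements for a constant step size, an unbounded grid and a large polynomial dimension. Three questions remain: 1) the smallest dimension in which the lower bounds hold, 2) the effect of clipping, particularly for binary weights, and 3) sharp bounds for strongly convex and nonconvex losses.

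---

# Supplementary Material

## A Technical Lemmas

Let $\tilde{\mathbf w}^0=\mathbf 0$ and $\tilde{\mathbf w}^{t+1}=\tilde{\mathbf w}^t-\eta\nabla f_t(\tilde{\mathbf w}^t)$ be SGD with the same data and schedule as STE. Let $\tilde{\mathbf w}$ be its last or averaged iterate, matching the choice made for STE.

**Lemma 2.** *If $\eta\le1/L$, then $\|\mathbf w^t-\tilde{\mathbf w}^t\|^2\le\eta L\rho^2t$ for all $t$.*

**Lemma 3.** *Let $\eta\le1/L$.*

*(i) $|\mathbb E\,\Gamma(\tilde{\mathbf w})|\le2G^2\eta T/n$. This remains true if the gradient in step $t$ is evaluated at $\tilde{\mathbf w}^t+\boldsymbol\delta^t$, for fixed vectors $\boldsymbol\delta^t$.*

*(ii) $\mathbb E\|\nabla\Gamma(\tilde{\mathbf w})\|^2\le4G^2(1+8\tau)/n$.*

**Lemma 4.**

*(i) Let $\psi\ge0$ be convex and $\beta$-smooth, and define $[\psi]_g(\mathbf w)=\inf_{\mathbf v}\{\psi(\mathbf v)+g\|\mathbf w-\mathbf v\|\}$. Then $[\psi]_g$ is convex, $\beta$-smooth and $g$-Lipschitz, and $0\le[\psi]_g\le\psi$. It has the same value and gradient as $\psi$ wherever $\|\nabla\psi\|\le g$.*

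*(ii) For a nonempty closed convex set $\mathcal C$, the function $\frac12\operatorname{dist}^2(\cdot,\mathcal C)$ is convex and $1$-smooth, with gradient $\mathbf w-\operatorname{Proj}_{\mathcal C}\mathbf w$.*

*(iii) For finitely many affine functions $\pi_I$, the Moreau envelope $\mathcal M(\mathbf w)=\min_{\mathbf v}\{\max_I\pi_I(\mathbf v)+\frac12\|\mathbf w-\mathbf v\|^2\}$ is convex, $1$-smooth and $\max_I\|\nabla\pi_I\|$-Lipschitz. If $\pi_I$ attains the maximum at the point $\mathbf w-\nabla\pi_I$, then $\nabla\mathcal M(\mathbf w)=\nabla\pi_I$.*

**Lemma 5.** *Let $J=2\cdot10^4n$. There are words of length $J$ over the alphabet $[128]$, one for each $A\subseteq[2n]$, such that any two agree in at most $J/50$ positions.*

## B Proofs of Technical Lemmas

### B.1 Proof of Lemma 2

Let $\mathbf g=\nabla f_t(\mathbf q^t)-\nabla f_t(\tilde{\mathbf w}^t)$. Co-coercivity gives $\langle\mathbf g,\mathbf q^t-\tilde{\mathbf w}^t\rangle\ge\|\mathbf g\|^2/L$. Hence $\langle\mathbf g,\mathbf w^t-\tilde{\mathbf w}^t\rangle\ge\|\mathbf g\|^2/L-\rho\|\mathbf g\|$, and
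$$\|\mathbf w^{t+1}-\tilde{\mathbf w}^{t+1}\|^2-\|\mathbf w^t-\tilde{\mathbf w}^t\|^2\le-\frac\eta L\|\mathbf g\|^2+2\eta\rho\|\mathbf g\|\le\eta L\rho^2 .$$
Sum over the steps. ∎

### B.2 Proof of Lemma 3

(i) We follow Hardt et al. (2016). The map $\mathbf w\mapsto\mathbf w-\eta\nabla f_t(\mathbf w+\boldsymbol\delta^t)$ is nonexpansive by co-coercivity. Replacing $z_i$ therefore moves $\tilde{\mathbf w}$ by at most
$$\beta_i=2\eta G\sum_{t:\,i\in\mathcal B_t}|\mathcal B_t|^{-1},\qquad\text{where }\sum_i\beta_i=2\eta GT .$$
Let $\tilde{\mathbf w}^{(i)}$ be the output when $z_i$ is replaced by an independent copy. Then $\mathbb E R(\tilde{\mathbf w})=\mathbb Ef(\tilde{\mathbf w}^{(i)};z_i)$, so $|\mathbb E\,\Gamma(\tilde{\mathbf w})|\le\frac Gn\sum_i\beta_i$.

(ii) We apply the second-moment argument of Bousquet and Elisseeff (2002) to gradients. Put $\mathbf h_i=\nabla f(\tilde{\mathbf w};z_i)-\nabla R(\tilde{\mathbf w})$, so that $\|\mathbf h_i\|\le2G$.

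Fix $i\ne j$, and let $\tilde{\mathbf w}'$ be the output when both $z_i$ and $z_j$ are replaced by independent copies. Define $\mathbf h_i'$ and $\mathbf h_j'$ with $\tilde{\mathbf w}'$ in place of $\tilde{\mathbf w}$, keeping the original $z_i,z_j$. Given $\tilde{\mathbf w}'$, these two vectors are independent and centered. Each is within $2L(\beta_i+\beta_j)$ of its unprimed version. Thus $\mathbb E\langle\mathbf h_i,\mathbf h_j\rangle\le8GL(\beta_i+\beta_j)$, and
$$\mathbb E\Big\|\frac1n\sum_i\mathbf h_i\Big\|^2\le\frac{4G^2}n+\frac{16GL}n\sum_i\beta_i=\frac{4G^2(1+8\tau)}n .\qquad∎$$

### B.3 Proof of Lemma 4

For (i), the conjugate of $[\psi]_g$ is $\psi^*$ plus the indicator of the ball of radius $g$. It is $1/\beta$-strongly convex and has domain in that ball, which gives smoothness and the Lipschitz bound. If $\|\nabla\psi(\mathbf w)\|\le g$, convexity shows that $\mathbf v=\mathbf w$ attains the infimum. Then $[\psi]_g$ touches $\psi$ from below at $\mathbf w$, so the gradients agree.

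Part (ii) and the first assertion of (iii) are standard properties of Moreau envelopes. For the last assertion, $\mathbf v=\mathbf w-\nabla\pi_I$ satisfies the optimality condition of the minimization, and $\nabla\mathcal M(\mathbf w)=\mathbf w-\mathbf v$. ∎

### B.4 Proof of Lemma 5

Choose the words independently and uniformly. By Hoeffding's inequality, a given pair agrees in more than $J/50$ positions with probability at most $\exp(-2J\cdot10^{-4})=e^{-4n}$. There are fewer than $16^n<e^{4n}$ pairs. ∎

## C Proof of Theorem 1

By Lemma 2, $\|\mathbf w_{\rm out}-\tilde{\mathbf w}\|\le r+\rho\le2r$. The first-order Taylor remainders of $R$ and $R_S$ between these two points both lie in $[0,2Lr^2]$. Also, $\Gamma$ is $2G$-Lipschitz. Therefore
$$|\Gamma(\mathbf w_{\rm out})-\Gamma(\tilde{\mathbf w})|\le\min\big\{2r\|\nabla\Gamma(\tilde{\mathbf w})\|+2Lr^2,\ 4Gr\big\}.$$
Lemma 3(ii) and $\tau\ge1$ give
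$$2r\,\mathbb E\|\nabla\Gamma(\tilde{\mathbf w})\|\le12Gr\sqrt{\tau/n}\le6G^2\eta T/n+6Lr^2 .$$
Adding the bound of Lemma 3(i) completes the proof. ∎

## D Proof of Theorem 2

We begin with the two lower bounds of order $\min\{Lr^2,Gr\}$. For these we may replace $G$ by $\min\{G,Lr\}$, which preserves the target and only shrinks the class of instances. So assume $L\rho\le G\le Lr$. The target is then $cGr$.

### D.1 The Instance

**Scaling.** Set
$$a=\frac{\eta L}{100},\qquad \varepsilon=\frac{10^{-3}}{\sqrt{aT}},\qquad g=\frac{20G}{L\Delta},\qquad t_1=\lceil T/2\rceil,\qquad t_2=t_1+1 .$$
Then $a\le1/100$, $aT=\tau/100\ge2$, $T\ge\tau\ge C$, and $20\sqrt d\le g\le20\sqrt{\tau d}$.

We construct a convex, $4$-smooth, $3g$-Lipschitz loss $\varphi$, and put
$$f(\mathbf w;z)=\frac{L\Delta^2}{100}\,\varphi(\mathbf w/\Delta;z).$$
This loss satisfies Assumptions 1 and 2. In units of $\Delta$, STE on $f$ is STE on $\varphi$ with step size $a$ and grid $\mathbb Z^d$. We work in these units until the end of the proof. A hat denotes the rounded value of a block of coordinates.

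Call a quantity *moderate* if it is at most a fixed power of $nT$, with an exponent independent of $C$. For example, $1/a\le T$ is moderate. We choose $C$ so large that $\sqrt d$ exceeds each of the finitely many moderate quantities that arise below.

**Data and coordinates.** Let $\mathcal D$ be uniform on $[2n]$. Take $J$ from Lemma 5 and put $b=128J$. For $A\subseteq[2n]$, let $\mathbf u_A\in\mathbb R^b$ be the one-hot encoding of the word of $A$, divided by $\sqrt J$. These are nonnegative unit vectors with
$$0\le\langle\mathbf u_A,\mathbf u_{A'}\rangle\le1/50\qquad(A\ne A').$$

The loss depends on four blocks of coordinates:
$$\mathbf k=(k_0,\dots,k_{2n}),\qquad \mathbf y\in\mathbb R^h,\qquad s\in\mathbb R,\qquad\mathbf x\in\mathbb R^b .$$
Here $h=b\ell$, and $\ell$ is the largest even integer for which the blocks fit in $\mathbb R^d$. Thus $h\ge d/2$. Write $\mathbf v=(\mathbf y,s,\mathbf x)$.

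Sections D.2 and D.3 specify three objects for each rounding rule:

- unit vectors $\mathbf e_A\in\mathbb R^h$, for $A\subseteq[2n]$;
- a number $\zeta\in(0,1]$ such that $\zeta\sqrt h$ is moderate;
- a convex, $2$-smooth function $\Psi(\mathbf v)\ge0$ with $\Psi(\mathbf 0)\le d$.

**Recording the sample.** Put $\Lambda=T+2+6\zeta\sqrt h$. Define the thresholds $\theta_0=2n\Lambda(t_1-\frac12)$ and $\theta_j=\Lambda$ for $j\ge1$. For $I\subseteq\{0,\dots,2n\}$, let
$$\pi_I(\mathbf w)=\sum_{j\in I}(k_j-\theta_j)-1_{\{0\in I\}}\,\zeta\,\langle\mathbf e_{I\setminus\{0\}},\mathbf y\rangle .$$
Let $\mathcal M$ be the Moreau envelope of $\max_I\pi_I$, and set
$$\chi(\mathbf w;z)=\mathcal M(\mathbf w)-\frac{2n\Lambda}a\,(k_0+k_z).$$
This function is convex and $1$-smooth. Its Lipschitz constant $G_0$ is moderate, so $G_0\le g$.

**The loss.** Let $\mathcal K_z\subseteq\mathbb R^b$ be the set of points within distance $\sqrt b$ of the convex cone generated by $\{\mathbf u_A:z\in A\}$. Define
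$$\varphi(\mathbf w;z)=\chi(\mathbf w;z)+[\Psi]_g(\mathbf v)+\big[\tfrac12\operatorname{dist}^2(\cdot,\mathcal K_z)\big]_g(\mathbf x).\tag{3}$$
By Lemma 4, $\varphi$ is convex, $4$-smooth and $3g$-Lipschitz. Also, $\varphi(\mathbf 0;z)$ does not depend on $z$.

Now fix a sample, and let $A=\{z_1,\dots,z_n\}$. Let $I_t$ consist of the values that appear in batches $0,\dots,t-1$, together with $0$ if $t\ge t_1$. Since the schedule is multi-pass, $I_t=A\cup\{0\}$ for $t\ge t_1$.

**Claim 1.** *If $\|\hat{\mathbf y}^j\|\le2\sqrt h$ for all $j\le t$, then $\nabla\mathcal M(\mathbf q^t)=\nabla\pi_{I_t}$.*

*Proof.* Suppose the conclusion holds at all earlier steps. For $z\in[2n]$, we then have $k_z^t=0$ if $z\notin I_t$, and $k_z^t\ge2\Lambda-T$ if $z\in I_t$. We also have $2n\Lambda t-T\le k_0^t\le2n\Lambda t$.

Consider the point $\mathbf q^t-\nabla\pi_{I_t}$. Each of its $\mathbf k$-coordinates is within $2$ of the latent value. At this point, therefore, $k_j-\theta_j\ge6\zeta\sqrt h$ for $j\in I_t$, and $k_j-\theta_j\le-6\zeta\sqrt h$ otherwise. Its $\mathbf y$-block has norm at most $3\sqrt h$, so the $\mathbf y$-terms of any two functions $\pi_I$ differ by at most $6\zeta\sqrt h$. Hence $\pi_{I_t}$ is maximal there, and Lemma 4(iii) applies. ∎

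If $\mathbf x^t$ is a nonnegative multiple of $\mathbf u_A$, then $\hat{\mathbf x}^t\in\mathcal K_z$ for every $z\in A$. The last term of (3) then has zero gradient on all training examples. Consequently, as long as
$$\|\hat{\mathbf y}^t\|\le2\sqrt h,\qquad\|\nabla\Psi(\hat{\mathbf v}^t)\|\le g,\qquad\mathbf x^t=X_t\mathbf u_A\ \text{ with }X_t\ge0,\tag{4}$$
the iteration is
$$\mathbf v^{t+1}=\mathbf v^t-a\nabla\Psi(\hat{\mathbf v}^t)+a\zeta\,1_{\{t\ge t_1\}}\,(\mathbf e_A,0,\mathbf 0).\tag{5}$$

The next two subsections prove the following statement for the two rounding rules.

**Claim 2.** *With probability at least $1-5/T^3$ over the rounding, for all $t\le T$,*
$$\mathbf x^t=X_t\mathbf u_A,\qquad X_t\ge10^{-5}a\varepsilon\sqrt h\,(t-3T/4)_+ .$$

### D.2 Proof of Claim 2 for Nearest Rounding

**Construction.** For each $A'\subseteq[2n]$, apply the orthogonal $128\times128$ Hadamard matrix to each of the $J$ one-hot blocks of $\mathbf u_{A'}$. Then take the tensor product with $(1,-1,\dots,1,-1)/\sqrt\ell$, and call the result $\mathbf e_{A'}$. These vectors have entries $\pm1/\sqrt h$, are orthogonal to $\mathbf 1$, and have the same inner products as the $\mathbf u_{A'}$.

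With $\lambda=1/(at_2)\le1$, define
$$\mathcal C=\big\{\mathbf v:\ |\langle\mathbf e_{A'},\mathbf y\rangle|\le\sqrt h/4+\varepsilon\langle\mathbf u_{A'},\mathbf x\rangle\ \text{ for all }A'\big\},$$
$$\Psi(\mathbf v)=\frac\lambda2\big\|\mathbf y-\tfrac12\mathbf 1\big\|^2+\frac12\operatorname{dist}^2(\mathbf v,\mathcal C).$$
Let $\mathcal G$ be the additive group generated by the numbers
$$\frac{\lambda\sqrt h}2+\frac{\sqrt h/4-\varepsilon\langle\mathbf u_{A'},\mathbf x\rangle}{1+\varepsilon^2},\qquad A'\subseteq[2n],\ \mathbf x\in\mathbb Z^b .$$
This group is countable. Choose $\zeta\in(0,1/\sqrt h]$ with no positive integer multiple in $\mathcal G$. This choice will exclude ties in the rounding.

**Reaching the cell boundary.** For $t\le t_1$, induction with (5) gives
$$\mathbf y^t=\frac t{2t_2}\mathbf 1,\qquad s^t=0,\qquad\mathbf x^t=\mathbf 0,\qquad\hat{\mathbf v}^t=\mathbf 0\in\mathcal C .$$
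It follows that $\mathbf y^{t_2}=\frac12\mathbf 1+a\zeta\mathbf e_A$ and $\mathbf x^{t_2}=\mathbf 0$.

**Oscillation.** We show by induction that, for $t\ge t_2$,
$$\mathbf y^t=\tfrac12\mathbf 1+m_t\mathbf e_A,\quad0<|m_t|\le a\sqrt h,\quad\mathbf x^t=X_t\mathbf u_A,\quad\frac{t-t_2}{16}\le\frac{X_t}{a\varepsilon\sqrt h}\le\frac{t-t_2}4 .\tag{6}$$
Assume (6) at time $t$, and let $\varsigma$ be the sign of $m_t$. Then
$$\hat{\mathbf y}^t=\tfrac12\mathbf 1+\varsigma\tfrac{\sqrt h}2\mathbf e_A,\qquad\hat{\mathbf x}^t\ge\mathbf 0,\qquad0\le\varepsilon\langle\mathbf u_A,\hat{\mathbf x}^t\rangle\le\varepsilon X_t+\sqrt b\le\sqrt h/8 .$$
Thus $\hat{\mathbf v}^t$ violates the constraint $\varsigma\langle\mathbf e_A,\mathbf y\rangle\le\sqrt h/4+\varepsilon\langle\mathbf u_A,\mathbf x\rangle$. Its projection onto this half-space is $\hat{\mathbf v}^t-F_t\,(\varsigma\mathbf e_A,0,-\varepsilon\mathbf u_A)$, where
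$$F_t=\frac{\sqrt h/4-\varepsilon\langle\mathbf u_A,\hat{\mathbf x}^t\rangle}{1+\varepsilon^2}\in\Big[\frac{\sqrt h}{16},\frac{\sqrt h}4\Big].$$

At the projected point, $\mathbf x\ge\mathbf 0$ and $\varsigma\langle\mathbf e_A,\mathbf y\rangle\in[0,\sqrt h/2]$. Moreover, $|\langle\mathbf e_{A'},\mathbf y\rangle|\le\sqrt h/100$ for $A'\ne A$. The point therefore lies in $\mathcal C$, so it is also the projection onto $\mathcal C$. In particular (4) holds, and (5) becomes
$$m_{t+1}=m_t-a\varsigma\big(\lambda\sqrt h/2+F_t\big)+a\zeta,\qquad X_{t+1}=X_t+a\varepsilon F_t .$$
The increment of $m_t$ has sign $-\varsigma$ and magnitude at most $a\sqrt h$, so $|m_{t+1}|\le a\sqrt h$. Also, $m_{t+1}/a\in(t+1-t_1)\zeta+\mathcal G$, so $m_{t+1}\ne0$. This proves (6). Since $t_2\le3T/4$, Claim 2 follows. ∎

### D.3 Proof of Claim 2 for Stochastic Rounding

**Construction.** Let $\mathbf e_{A'}=\mathbf u_{A'}\otimes(\mathbf 1/\sqrt\ell)$. Its support $P_{A'}$ consists of $J$ *groups* of $\ell$ coordinates, and has size $H=J\ell=h/128$. On this support, $\mathbf e_{A'}$ equals $1/\sqrt H$. Two distinct supports share at most $J/50$ groups.

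Let $\Pi_{A'}$ be the orthogonal projection onto the vectors that are supported on $P_{A'}$ and orthogonal to $\mathbf e_{A'}$. Put $\gamma=1/10$ and $\nu=(1-\gamma^2-\varepsilon^2)^{1/2}$. Define
$$\boldsymbol\omega_{A'}=(\gamma\mathbf e_{A'},\ \nu,\ \varepsilon\mathbf u_{A'}),\qquad\mathcal C_{A'}=\{\mathbf v:\|\Pi_{A'}\mathbf y\|\le\langle\boldsymbol\omega_{A'},\mathbf v\rangle\},\qquad\mathcal C=\bigcap_{A'}\mathcal C_{A'},$$
$$\Psi(\mathbf v)=\tfrac12\big(\|\mathbf y\|^2+s^2\big)+\tfrac12\operatorname{dist}^2(\mathbf v,\mathcal C).$$
Finally, set
$$E=JT^2,\qquad\mu=(5000E/a)^2,\qquad\zeta=\frac\mu{a\sqrt H}.$$
The quantities $E$, $\mu$ and $\zeta\sqrt h$ are moderate. We have $E\ge\sqrt b$, and our choice of $C$ gives $\zeta\le1$ and $\sqrt H\ge10^6E$.

Up to time $t_1$, the block $\mathbf v^t$ stays at $\mathbf 0$. At time $t_2$, it equals $(a\zeta\mathbf e_A,0,\mathbf 0)$, so each coordinate in $P_A$ equals $\mu/H$.

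From time $t_2$ on, we study the *auxiliary process* given by (5) with $\mathcal C$ replaced by the single cone $\mathcal C_A$. It uses the same rounding randomness as STE. Step 4 shows that the two processes coincide on a likely event.

**Step 1: a likely event.** In the auxiliary process, $\mathbf y^t$ and $\hat{\mathbf y}^t$ are supported on $P_A$. The update is symmetric under permutations of $P_A$, so the entries of $\hat{\mathbf y}^t$ on $P_A$ are exchangeable. Put $m_t=\langle\mathbf e_A,\mathbf y^t\rangle$ and $\hat m_t=\langle\mathbf e_A,\hat{\mathbf y}^t\rangle$. Let $\mathcal E$ be the event that the following hold for all $t_2\le t<T$.

- (E1) $|\hat m_t-m_t|\le E$.
- (E2) If $\|\hat{\mathbf y}^t\|_\infty\le2$ and $\|\hat{\mathbf y}^t\|\ge E$, then no group contributes more than a fraction $2/J$ of $\|\hat{\mathbf y}^t\|^2$.
- (E3) The $0/1$ vector $\hat{\mathbf y}^{t_2}$ has at least $\mu/2$ ones.

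We bound the failure probabilities by Chebyshev's inequality. Given the past, $\hat m_t$ has mean $m_t$ and variance at most $1/4$. So (E1) fails with probability at most $T/(4E^2)$. The count in (E3) is binomial with mean $\mu$, so (E3) fails with probability at most $4/\mu$.

For (E2), condition on a multiset of entries that satisfies its hypotheses. By exchangeability, the contribution of a group is a sum of $\ell$ squared entries sampled without replacement. Its mean is $\|\hat{\mathbf y}^t\|^2/J$, and its variance is at most $\sum_j(\hat y_j^t)^4/J\le4\|\hat{\mathbf y}^t\|^2/J$. It exceeds twice its mean with probability at most $4J/E^2$.

A union bound gives $\Pr(\mathcal E^c)\le5TJ^2/E^2=5/T^3$. We now work on $\mathcal E$.

**Step 2: the dynamics.** Define
$$N_t=\|\Pi_A\hat{\mathbf y}^t\|,\qquad M_t=\langle\boldsymbol\omega_A,\hat{\mathbf v}^t\rangle,\qquad F_t=\tfrac12(N_t-M_t)_+,$$
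$$U_{t_2}=0,\qquad U_{t+1}=(1-a)U_t+aF_t .$$
We prove the following by induction, for $t_2\le t\le T$.

- (I1) $\|\mathbf y^t\|_\infty\le2$, $\ |m_t-\gamma U_t|\le2E$, and $|s^t-\nu U_t|\le1$.
- (I2) $\mathbf x^t=X_t\mathbf u_A$, where $X_t=\varepsilon\big(U_t+a\sum_{j=t_2}^{t-1}U_j\big)$.
- (I3) $\min\{U_j,10^{-3}\sqrt H\}\le U_t\le\sqrt H$ for $t_2\le j\le t$. If $t>t_2$, then $U_t\ge1000E$.

These statements hold at $t_2$. Assume that they hold up to some $t<T$. By (I3), $U_j\le1000U_t$ for $j\le t$, so $\varepsilon X_t\le\varepsilon^2(1+1000aT)U_t\le U_t/100$. Together with (E1) and (I1), this gives
$$|\hat m_t-\gamma U_t|\le3E,\qquad|\hat s^t-\nu U_t|\le2,\qquad|M_t-U_t|\le U_t/100+E .\tag{7}$$

Both $\hat m_t$ and $M_t$ are nonnegative. For $t=t_2$ this holds because $\hat{\mathbf v}^{t_2}\ge\mathbf 0$, and for $t>t_2$ it follows from (7). Since $\|\hat{\mathbf y}^t\|_\infty\le2$, we obtain $F_t\le N_t/2\le\sqrt H$, and hence $U_{t+1}\le\sqrt H$.

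The amplification comes from the fact that every integer $q$ satisfies $q^2\ge q$. Summing over $P_A$ gives
$$N_t^2=\|\hat{\mathbf y}^t\|^2-\hat m_t^2\ \ge\ \hat m_t\big(\sqrt H-\hat m_t\big).\tag{8}$$

Suppose first that $t=t_2$. Then $\sqrt H\,\hat m_t\ge\mu/2$ by (E3), and $\hat m_t\le3E\le\sqrt H/2$ by (7). Thus $N_t\ge\sqrt\mu/2=2500E/a$. Since $M_t\le E$, we get $U_{t+1}=aF_t\ge1000E$.

Suppose next that $t>t_2$, and write $p_t=U_t/\sqrt H\le1$. By (7), $0.097U_t\le\hat m_t\le0.103U_t$ and $M_t\le1.02U_t$. Then (8) yields $N_t\ge\sqrt{Hp_t}/4$, so
$$p_{t+1}\ge p_t+a\big(\sqrt{p_t}/8-1.51p_t\big).$$
We also have $p_{t+1}\ge(1-a)p_t$. Therefore
$$p_{t+1}\ge p_t+\frac a{16}\sqrt{p_t}\quad\text{if }p_t\le\frac1{625},\qquad\qquad p_{t+1}\ge10^{-3}\quad\text{otherwise}.\tag{9}$$
In both cases, (I3) holds at $t+1$.

It remains to check (I1) and (I2). The set $\mathcal C_A$ is a second-order cone whose unit axis $\boldsymbol\omega_A$ is orthogonal to the range of $\Pi_A$. Put $\kappa=F_t/N_t\in[0,\frac12]$. Since $M_t\ge0$,
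$$\operatorname{Proj}_{\mathcal C_A}\hat{\mathbf v}^t=\hat{\mathbf v}^t-\kappa\,(\Pi_A\hat{\mathbf y}^t,0,\mathbf 0)+F_t\boldsymbol\omega_A .\tag{10}$$
The update is therefore
$$\mathbf y^{t+1}=\mathbf y^t-a(1+\kappa)\hat{\mathbf y}^t+a(\kappa\hat m_t+\gamma F_t+\zeta)\mathbf e_A,$$
$$s^{t+1}=s^t-a\hat s^t+a\nu F_t,\qquad\mathbf x^{t+1}=\mathbf x^t+a\varepsilon F_t\mathbf u_A .$$
The last identity gives (I2), because $aF_t=U_{t+1}-U_t+aU_t$. The first two give
$$m_{t+1}-\gamma U_{t+1}=(1-a)(m_t-\gamma U_t)+a(m_t-\hat m_t+\zeta),$$
$$s^{t+1}-\nu U_{t+1}=(1-a)(s^t-\nu U_t)+a(s^t-\hat s^t),$$
which preserve the last two bounds in (I1).

The entries of $(\kappa\hat m_t+\gamma F_t+\zeta)\mathbf e_A$ lie in $[0,1]$. Hence each coordinate of $\mathbf y^t$ moves by at most $4a$. A coordinate of magnitude at least $1$ is rounded to a nonzero integer of the same sign, so its magnitude does not increase. Thus $\|\mathbf y^{t+1}\|_\infty\le2$, and the induction is complete.

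**Step 3: growth.** Let $\alpha=a/16$, and recall that $p_{t_2+1}\ge H^{-1/2}$. While $p_t\le1/625$, (9) gives $p_{t+1}/\alpha^2\ge(p_t/\alpha^2)^{1/2}$. So within $\lceil\log_2\log_2H\rceil$ steps, either $p_t>1/625$ or $p_t\ge\alpha^2/2$.

In the latter case, (9) gives $\sqrt{p_{t+1}}\ge\sqrt{p_t}+\alpha/3$ until $p_t$ exceeds $1/625$. This takes at most $\lceil2/a\rceil$ further steps. From then on, $p_t\ge10^{-3}$ by (I3).

Since $1/a=100T/\tau$, $\tau\ge C$ and $T\ge C\ln\ln d$, all of this happens by time $3T/4$. Then (I2) gives
$$X_t\ge10^{-3}a\varepsilon\sqrt H\,(t-3T/4)_+\ge10^{-5}a\varepsilon\sqrt h\,(t-3T/4)_+ .$$

**Step 4: the auxiliary process is STE.** Let $\mathbf v'=(\mathbf y',s',\mathbf x')$ be the point (10). We show that $\mathbf v'\in\mathcal C_{A'}$ for every $A'\ne A$.

Put $Y=U_t+F_t$. By Step 2, $Y\ge1000E$. From (7) and (10),
$$\mathbf y'=(1-\kappa)\hat{\mathbf y}^t+(\kappa\hat m_t+\gamma F_t)\mathbf e_A,\qquad0\le\kappa\hat m_t+\gamma F_t\le0.11Y,$$
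$$s'\ge\nu Y-2,\qquad\mathbf x'\ge\mathbf 0,\qquad\|\hat{\mathbf y}^t\|\le N_t+\hat m_t\le M_t+2F_t+\hat m_t\le2.2Y .$$
We also have $\|\hat{\mathbf y}^t\|\ge E$, by (E3) if $t=t_2$ and by $\hat m_t\ge97E$ otherwise. So (E2) applies. Since $P_A$ and $P_{A'}$ share at most $J/50$ groups, the restriction of $\hat{\mathbf y}^t$ to $P_{A'}$ has norm at most $\|\hat{\mathbf y}^t\|/5$. The restriction of $\mathbf y'$ to $P_{A'}$ therefore has norm at most $0.55Y$. It follows that
$$\langle\boldsymbol\omega_{A'},\mathbf v'\rangle\ge\nu(\nu Y-2)-0.055Y\ge0.9Y\ge\|\Pi_{A'}\mathbf y'\| .$$

Hence $\mathbf v'\in\mathcal C$, and $\mathbf v'$ is also the projection of $\hat{\mathbf v}^t$ onto $\mathcal C$. Finally,
$$\|\nabla\Psi(\hat{\mathbf v}^t)\|\le\|\hat{\mathbf y}^t\|+|\hat s^t|+\sqrt2F_t\le6\sqrt H\le g,$$
so (4) holds. By induction on $t$, STE coincides with the auxiliary process on $\mathcal E$. This proves Claim 2. ∎

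### D.4 The Risk of the Output

Until we rescale, all risks refer to $\varphi$. On the event of Claim 2, the $\mathbf x$-block of the latent output is $X\mathbf u_A$. For both the last and the averaged iterate,
$$X\ge10^{-5}a\varepsilon\sqrt h\,T/32\ge c_1\sqrt{\tau d}.$$
The block $\mathbf x_{\rm out}$ is within distance $\sqrt b$ of $X\mathbf u_A$. Hence the last term of (3) vanishes for all $z\in A$.

Now let $z\notin A$, and put $\mathbf u=\mathbf u_A-\mathbf 1/(2\sqrt J)$. Then $\|\mathbf u\|=\sqrt{32}$ and $\langle\mathbf u,\mathbf u_A\rangle=1/2$. Every $A'$ containing $z$ differs from $A$, so $\langle\mathbf u,\mathbf u_{A'}\rangle\le0$. Thus
$$\delta:=\operatorname{dist}(\mathbf x_{\rm out},\mathcal K_z)\ge X/12-2\sqrt b\ge c_2\sqrt{\tau d}.$$
Every point is at distance at least $\delta/2$ from $\mathcal K_z$ or from $\mathbf x_{\rm out}$. The last term of (3) is therefore at least
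$$\min\{\delta^2/8,\ g\delta/2\}\ge c_3\,g\sqrt{\tau d},$$
where we used $g\le20\sqrt{\tau d}$. A fresh example lies outside $A$ with probability at least $1/2$.

We next bound the other terms. On every outcome, $\|\mathbf w_{\rm out}\|\le3agT+\sqrt d\le gT$. Hence
$$|\chi(\mathbf w_{\rm out};z)-\chi(\mathbf 0;z)|\le G_0gT\le d/2 .$$
The term $[\Psi]_g$ does not depend on $z$, is nonnegative, and is at most $d$ at the origin. So on the event of Claim 2, both $\Gamma(\mathbf w_{\rm out})$ and $R(\mathbf w_{\rm out})-R(\mathbf 0)$ are at least $\frac12c_3g\sqrt{\tau d}-2d$.

Outside that event, both quantities are at least $-6g^2T$, by the Lipschitz bound and $\Gamma(\mathbf 0)=0$. These outcomes contribute at least $-30g^2/T^2\ge-d$ to the expectations. Since $g\sqrt{\tau d}\ge20d\sqrt\tau$ and $\tau\ge C$, both expectations are at least $c_4g\sqrt{\tau d}$. Multiplying by $L\Delta^2/100$ gives $c_4Gr/5$, as required.

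### D.5 The Worst-Case Rate

Return to the original $G$ and the original units. Consider $f(\mathbf w;z)=Gzw_1$, with $z$ uniform on $\{-1,1\}$. The gradients do not depend on the rounding, and a direct computation gives $\mathbb E\,\Gamma(\mathbf w^t)=G^2\eta t/n$. Since $\Delta\le G/(L\sqrt d)\le G\eta T/(4n)$,
$$\epsilon_{\rm gen}\ge\frac{G^2\eta T}{2n}-G\Delta\ge\frac{G^2\eta T}{4n}.$$
The worse of this instance and the preceding one matches Theorem 1 up to a constant. ∎

## E Proof of Proposition 1

For each fixed $\mathbf w$, the point $\mathbf w+\boldsymbol\xi$ is uniform modulo the grid. The error
$$Q(\mathbf w)-\mathbf w=Q_{\rm near}(\mathbf w+\boldsymbol\xi)-(\mathbf w+\boldsymbol\xi)$$
is therefore uniform on $[-\Delta/2,\Delta/2]^d$. Applying this conditionally at each step shows that the errors $\boldsymbol\delta^t=\mathbf q^t-\mathbf w^t$ are i.i.d. and jointly independent of $S$. Condition on them and apply Lemma 3(i).

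For the final stochastic rounding, expand $\Gamma$ at the latent output. The linear term has mean zero, and the remainder has magnitude at most $L\rho^2/2$. ∎

## F Proof of Lemma 1

Write $\mathbf d_t=\mathbf w^{t+1}-\mathbf w^t$ and $\mathbf n_t=\nabla\Phi(\mathbf q^t)-\nabla f_t(\mathbf q^t)$. Smoothness and convexity at $\mathbf q^t$ give
$$\Phi(\mathbf w^{t+1})-\Phi(\mathbf w^*)\le\langle\nabla\Phi(\mathbf q^t),\mathbf w^{t+1}-\mathbf w^*\rangle+L\|\mathbf d_t\|^2+L\rho^2 .$$
The inner product equals
$$\frac{\|\mathbf w^t-\mathbf w^*\|^2-\|\mathbf w^{t+1}-\mathbf w^*\|^2-\|\mathbf d_t\|^2}{2\eta}+\langle\mathbf n_t,\mathbf d_t\rangle+\langle\mathbf n_t,\mathbf w^t-\mathbf w^*\rangle .$$
The last term has mean zero, and $\langle\mathbf n_t,\mathbf d_t\rangle\le\eta\|\mathbf n_t\|^2+\|\mathbf d_t\|^2/(4\eta)$. Since $L\le1/(4\eta)$, the total coefficient of $\|\mathbf d_t\|^2$ is nonpositive. Take expectations, sum over $t$, and apply Jensen's inequality. The assertion about the final rounding follows from unbiasedness and smoothness. ∎

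## G Proofs of Theorems 3 and 4

**Upper bounds.** Let $\kappa=(G^2/n+L^2\rho^2)^{1/2}$ for Theorem 3, and $\kappa=G/\sqrt n$ for Theorem 4. By (2), $\kappa\le\sqrt2LD$. Choose $\eta=1/(4L)$ and $T=\lceil8LD/\kappa\rceil$. Then $\tau\ge1$ and $2D/\kappa\le\eta T\le3D/\kappa$.

Apply Lemma 1 conditionally on $S$, with $\Phi=R_S$ and $\sigma=0$. Combining it with (1) and with Theorem 1 or Proposition 1 gives
$$\epsilon_{\rm ex}\le8\eta T\kappa^2+\frac{D^2}{2\eta T}+2L\rho^2=\mathcal O(D\kappa+L\rho^2).$$
Both upper bounds follow, since $\rho\le D$.

For the lower bounds, it suffices to give one instance for each term.

**The term $GD/\sqrt n$.** We use the standard two-point argument, which applies to every learner. Let $\delta=1/(4\sqrt n)$ and $\lambda=G\delta/(2D)\le L$. Take
$$f(\mathbf w;z)=\big[\tfrac\lambda2w_1^2\big]_{G/2}-\tfrac G2zw_1,$$
where $z\in\{-1,1\}$ has mean $\pm\delta$. The risk is globally minimized at $w_1=\pm D$. An output without the correct sign has excess risk at least $\lambda D^2/2=GD/(16\sqrt n)$.

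The Kullback–Leibler divergence between the two laws of $S$ is at most $3n\delta^2=3/16$. By Pinsker's inequality, their total variation distance is below $1/3$. Under one of them, the learner therefore misses the sign with probability at least $1/3$.

**The term $LD\rho$ in Theorem 3.** Let $C_1$ be a sufficiently large constant.

Suppose first that $\tau\ge C_1D/\rho$, and take $d=\lceil(nT)^C\rceil$. For stochastic rounding, we have $T\ge\tau\ge C_1\max\{1,\ln\ln(n+2)\}$, which implies $T\ge C\ln\ln d$. Theorem 2 thus applies to both rules. Since $R(\mathbf w^*)\le R(\mathbf 0)$ and $G\ge LD$,
$$\epsilon_{\rm ex}\ge c\min\{L\rho^2\tau,\ G\rho\sqrt\tau\}\ge cLD\rho .$$

Suppose instead that $\tau<C_1D/\rho$. Take $d=16$, so that $\Delta\le D/4$, and let
$$f(\mathbf w;z)=\big[\tfrac\lambda2(w_1-D)^2\big]_G,\qquad\lambda=\min\{L,\,1/(4\eta T)\}.$$
If $0\le w_1^t\le D/4$, then $0\le q_1^t\le D/2$, and the next step increases $w_1$ by an amount in $[0,D/(4T)]$. Hence every iterate satisfies $0\le w_1^t\le D/4$, and the first coordinate of the output is at most $D/2$. This gives
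$$\epsilon_{\rm ex}\ge\lambda D^2/8\ge LD\rho/(32C_1).$$

**The term $L\rho^2$ in Theorem 4.** Take $f(\mathbf w;z)=\big[\frac L2\|\mathbf w-\frac\Delta2\mathbf 1\|^2\big]_G$. Its minimizer has norm $\rho/2\le D$ and is at distance at least $\rho/2$ from every grid point. Since $L\rho\le G$, every grid point has excess risk at least $L\rho^2/8$. ∎
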